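# Regime switching without a hidden chain: the ANN-GARCH model with long windows

Claude

*Autonomous unpublished manuscript*

**Abstract** In the ANN-GARCH model of Dufays and Nongni (2018), a neural network sets the GARCH parameters from inputs that include rolling variances of the series itself. We ask which regime dynamics this feedback creates. As the windows grow, the parameters switch at Markovian times, on a time scale given by a GARCH tail index, and we obtain the exact transition rates. The two architectures of the model behave very differently. The one factor network has at most two regimes at any depth. With positive weights its limit is a change-point model: the calm regime lasts a polynomial time, the turbulent regime lasts an exponential time, and the stationary law selects the turbulent one. The multiple factor network can approximate any finite Markov chain of variance levels. All of this happens with Gaussian innovations.

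JEL classification: C22, C45, C58

Keywords: GARCH, Neural network, Markov switching, Metastability, Heavy tails

## 1 Introduction

Lasting changes in volatility are usually modelled by an unobserved Markov chain. This gives the Markov-switching (MS) GARCH model (e.g., Bauwens et al. (2010)) or, when regimes cannot recur, a change-point (CP) model (Chib, 1998). Dufays and Nongni (2018) dispense with the chain. In their ANN-GARCH process, the variance level and the persistence are outputs of an artificial neural network (ANN). They observe that the parameter paths can resemble those of MS and CP models. For each bank in their application, the selected inputs include a rolling variance of that bank's own returns.

Such an input closes a loop, since the network reads the volatility that it has produced. Can this loop generate regime switching by itself, and if so, which switching models can each architecture generate? We answer this question for a fixed network whose inputs are rolling variances over windows of order $h\to\infty$.

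First, a regime with GARCH tail index $\kappa$ is left through a short burst of volatility, on the time scale $h^\kappa$. The switches are asymptotically Markovian and we identify their rates (Theorem 1). Second, the one factor structure has at most two regimes. With positive weights it switches upwards after a time of order $h^\kappa$, and downwards only after a time $e^{\Theta(h)}$ (Theorem 2). Third, the multiple factor structure approximates every finite Markov chain on any prescribed variance levels (Theorem 3).

Rolling variances also drive the component models of Engle et al. (2013), whose stationarity for a fixed window is studied by Wang and Ghysels (2015) and Francq et al. (2022). The closest results, however, come from probability theory. Pinsky (2013, 2017) finds the long-window speed of light-tailed random walks whose step law depends on the recent average. Imkeller and Pavlyukevich (2008), Högele and Pavlyukevich (2014) and Wang and Rhee (2023, 2026) obtain polynomial exit times or Markov chain limits for finite-dimensional systems with heavy-tailed noise. Högele and Pavlyukevich (2019) treat exit times for a stable linear delay equation. The idea that a transition rate is the measure of a set of large jumps comes from this literature. Finally, Buraczewski et al. (2013) and Chen et al. (2020) derive large deviations for sums of affine recursions with i.i.d. coefficients, building on Kesten (1973) and Goldie (1991).

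None of these results covers the ANN-GARCH loop. Its averaged dynamics is a nonlinear delay equation with several equilibria. Its heavy tails are generated by the recursion, and their index depends on the state. Moreover, a burst alters the persistence while it is under way, so its law is not that of a fixed-coefficient recursion. To our knowledge, both the limit theorem and the comparison of the two architectures are new.

Section 2 sets up the model and states the limit theorem. Sections 3 and 4 treat the two architectures, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model definition and theoretical results

### 2.1 Model specification

Fix $\alpha\in(0,1)$. The process is $y_t=\sigma_t\eta_t$, with

$$\sigma_t^2=\bar\omega_t+\phi_t(\sigma_{t-1}^2-\bar\omega_t)+\alpha(y_{t-1}^2-\sigma_{t-1}^2)=w_t+(\alpha\eta_{t-1}^2+\beta_t)\sigma_{t-1}^2, \tag{1}$$

where $\phi_t=\alpha+\beta_t$ and $w_t=(1-\phi_t)\bar\omega_t$. The parameters are $\bar\omega_t=g(\boldsymbol x_t)$ and $\beta_t=\beta(\boldsymbol x_t)$, and we write $\theta_t=(\bar\omega_t,\phi_t)$. The inputs are

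$$x_{tk}=\frac1{h_k}\sum_{l=1}^{h_k}y_{t-l}^2,\qquad k=1,\dots,d,$$

where $\max_kh_k=h$ and $h_k=r_kh+O(1)$ for fixed $r_k\in(0,1]$. The state $\xi_t=(\sigma_t^2,y_{t-1}^2,\dots,y_{t-h}^2)$ is a Markov chain. Two assumptions hold throughout.

**Assumption 1.** *The $\eta_t$ are $IID(0,1)$, with a positive density and finite moments of all orders. Moreover, $\mathbb E[\eta_t^2\mid\eta_t^2>x]\le C(1+x)$ for $x\ge0$.*

**Assumption 2.** *The functions $g$ and $\beta$ do not depend on $h$ and have bounded continuous gradients. Their values lie in compact subsets of $(0,\infty)$ and $(0,1-\alpha)$, respectively.*

Gaussian innovations satisfy Assumption 1.

### 2.2 ANN structure

Let $f(z)=(1+e^{-z})^{-1}$ and $\psi(z)=\ln(1+e^z)$. Below, $H$ and $H_k$ are compositions of $\ell\ge1$ hidden layers $z\mapsto f(az+b)$, each with its own $a>0$ and $b$. The *multiple factor structure* is

$$g(\boldsymbol x)=\psi\Big(\gamma_{10}+\sum_k\gamma_{1k}H_k(x_k)\Big),\qquad \beta(\boldsymbol x)=(1-\alpha)f\Big(\gamma_{20}+\sum_k\gamma_{2k}H_k(x_k)\Big).$$

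The *one factor structure* uses the single index $V=\sum_k\omega_kx_k$:

$$g(\boldsymbol x)=\Gamma(V):=\psi(\gamma_{10}+\gamma_1H(V)),\qquad \beta(\boldsymbol x)=(1-\alpha)f(\gamma_{20}+\gamma_2H(V)).$$

Both satisfy Assumption 2. Dufays and Nongni print the first output map as $\ln f$ while requiring it to be positive, so we read it as $\psi(z)=-\ln f(-z)$.

### 2.3 Regimes and bursts

**Definition 1.** A number $v>0$ is a *regime* if $g(v\boldsymbol 1)=v$ and

$$\int_0^1\Big|\sum_k r_k^{-1}\,\partial_kg(v\boldsymbol 1)\,1_{\{s<r_k\}}\Big|\,ds<1 .$$

For an increasing network, this says that $v\mapsto g(v\boldsymbol 1)$ crosses the diagonal with slope below one. In general, put $\mathcal G[u]=g\big((r_k^{-1}\int_{-r_k}^0u)_k\big)$ for a function $u$ on $[-1,0)$. The integral above is the norm of the derivative of $\mathcal G$ at $v$. Hence there are $\rho>0$ and $\lambda<1$ such that

$$|\mathcal G[u]-v|\le\lambda\|u-v\|_\infty\quad\text{whenever }\|u-v\|_\infty\le2\rho. \tag{2}$$

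The process is *started in regime $v$* if every coordinate of $\xi_0$ equals $v$.

Fix regimes $v_1,\dots,v_K$, with common $\rho$ and $\lambda$. Let $\beta^{(i)},w^{(i)},\theta^{(i)}$ be the parameter values at $\boldsymbol x=v_i\boldsymbol 1$, and put $A_t=\alpha\eta_t^2+\beta^{(i)}$. The *tail index* $\kappa_i>1$ is the unique positive solution of $\mathbb EA_0^{\kappa_i}=1$.

Suppose that, in regime $v_i$, a few consecutive squared returns add up to $zh$. With time measured in units of $h$, the *response* of the variance level is the solution $u=u^z$ of

$$u(s)=g(\boldsymbol X(s)),\qquad X_k(s)=\frac1{r_k}\Big(z1_{\{s<r_k\}}+\int_{s-r_k}^su\Big),\qquad s\ge0, \tag{3}$$

with $u=v_i$ on $[-1,0)$. Let $B_{ij}$ be the set of $z\ge0$ for which $u^z(s)\to v_j$ as $s\to\infty$.

The size $z$ is generated by the *burst recursion*

$$Z_{j+1}=Z_j+S_j\eta_j^2,\qquad S_{j+1}=\big(\alpha\eta_j^2+b(Z_{j+1})\big)S_j, \tag{4}$$

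where $b(z)=\beta\big((v_i+z/r_k)_k\big)$. Write $\mathbb P_\zeta$ for its law when $(S_0,Z_0)=(\zeta,0)$.

**Proposition 1.** *For $z>0$, the limit $F_i(z)=\lim_{\zeta\downarrow0}\zeta^{-\kappa_i}\mathbb P_\zeta(Z_\infty>z)$ exists. It is finite, positive and continuous, and it tends to zero as $z\to\infty$.*

Proof. See Appendix A. □

Let $\Sigma=w^{(i)}\sum_{j\ge0}A_1\cdots A_j$, which has the stationary law of the GARCH variance in regime $v_i$. The *burst measure* $\mu_i$ on $(0,\infty)$ is defined by

$$\mu_i(z,\infty)=G_iF_i(z),\qquad G_i=\mathbb E\big[(w^{(i)}+A_0\Sigma)^{\kappa_i}-(A_0\Sigma)^{\kappa_i}\big]\in(0,\infty).$$

If $\beta$ is constant, then $\alpha Z_\infty/\zeta$ has the law of $(1-\beta)\Sigma/w^{(i)}-1$. Goldie (1991) shows that $\mathbb P(\Sigma>x)\sim G_ix^{-\kappa}/(\kappa\mathbb E[A_0^\kappa\ln A_0])$, with $\kappa=\kappa_i$. In that case,

$$\mu_i(z,\infty)=\frac{G_i^2}{\kappa\,\mathbb E[A_0^\kappa\ln A_0]}\Big(\frac{1-\beta}{\alpha w^{(i)}z}\Big)^\kappa=c_*\Big(\frac{v_i}z\Big)^\kappa, \tag{5}$$

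where $c_*$ does not depend on the level $v_i$.

### 2.4 The Markov-switching limit

Let $\kappa=\min_i\kappa_i$. Let $(J_s)$ be the continuous-time Markov chain with rates $q_{ij}=\mu_i(B_{ij})1_{\{\kappa_i=\kappa\}}$ for $j\ne i$. Bursts that lead to none of the listed regimes are accounted for by

$$\Delta=\max_{i:\,\kappa_i=\kappa}\mu_i\Big((0,\infty)\setminus\bigcup_jB_{ij}\Big).$$

We denote by $d_{\bar s}$ the Prokhorov distance between the laws of two random paths in $L^1[0,\bar s]$.

**Theorem 1.** *Start the process in regime $v_i$, and let $J_0=i$. For every $\bar s>0$,*

$$\limsup_{h\to\infty}\ d_{\bar s}\Big(\big(\theta_{\lfloor sh^\kappa\rfloor}\big)_s,\ \big(\theta^{(J_s)}\big)_s\Big)\le\bar s\Delta .$$

*In particular, when $\Delta=0$, the parameter path converges in law to that of an MS-GARCH model.*

Proof. See Appendix A. □

The proof also shows that, until the next burst, $\sigma_t^2$ agrees up to a factor $1+o(1)$ with the standard GARCH variance of the current regime.

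## 3 The one factor structure

**Theorem 2.** *A one factor network has at most two regimes, whatever its depth and its number of inputs. Suppose that it has two, $v_1<v_2$, and that all $\omega_k$ are positive, normalized so that $\sum_k\omega_k=1$. Then $\Gamma$ has exactly one more fixed point $v_0\in(v_1,v_2)$, and the following statements hold.*

*(i) There is $z^*\in(0,\infty)$ such that $B_{11}=[0,z^*)$ and $B_{12}=(z^*,\infty)$.*

*(ii) Started in regime $v_1$, the path $\theta_{\lfloor sh^{\kappa_1}\rfloor}$ converges in law, in every $L^1[0,\bar s]$, to a path with a single break from $\theta^{(1)}$ to $\theta^{(2)}$. The break date is exponential with rate $G_1F_1(z^*)\in(0,\infty)$.*

*(iii) Started in regime $v_2$, let $\tau$ be the first date with $\bar\omega_t<v_0$. There are constants $c,C>0$ such that $\mathbb P(e^{ch}\le\tau\le e^{Ch})\to1$.*

*(iv) The chain $\xi_t$ has a stationary law for each $h$. Under any choice of these laws, $\theta_t\to\theta^{(2)}$ in probability as $h\to\infty$.*

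Proof. See Appendix A. □

One hidden layer is enough for two regimes: $\Gamma(v)=\psi(8f(2v-8))$ has regimes near $0.7$ and $8$. With Gaussian innovations, the tail index equals 2 when $\phi^2+2\alpha^2=1$, for instance when $\alpha=0.1$ and $\phi\approx0.99$. A calm regime with these values lasts for a time of order $h^2$.

Statement (iv) requires no comparison of the two basins of attraction. The turbulent regime prevails however close $v_0$ is to $v_2$, because one burst can raise a rolling variance, whereas lowering it takes of the order of $h$ unusually small returns.

## 4 The multiple factor structure

In the multiple factor structure, a burst can also trigger a move downwards. This removes every restriction on the transition rates.

**Theorem 3.** *Fix $0<\alpha<\phi<1$, with tail index $\kappa$, and distinct positive levels $v_1,\dots,v_K$. Let $(J_s)$ be any continuous-time Markov chain on $\{1,\dots,K\}$ with a nonzero generator. There is $a_*>0$ with the following property. For all $\bar s,\delta>0$, there is a multiple factor network with one hidden layer, finitely many distinct windows and constant persistence $\phi$, for which every $v_i$ is a regime and*

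$$\limsup_{h\to\infty}\ d_{\bar s}\Big(\big(\bar\omega_{\lfloor a_*sh^\kappa\rfloor}\big)_s,\ (v_{J_s})_s\Big)\le\delta$$

*whenever the process is started in regime $v_i$ and $J_0=i$.*

Proof. See Appendix A. □

The weights do not depend on $h$. The common persistence is dictated by Theorem 1, since regimes with different tail indices are left on different time scales. In the construction, short windows sort bursts by size and amplify them, and the longest window converts the amplified size into a destination.

## 5 Conclusion

An ANN-GARCH process fed with its own long-window variances produces regime switching endogenously. The architecture decides which kind: with positive weights, the one factor structure gives at most a single upward break in the limit, while the multiple factor structure approximates arbitrary Markov switching in the variance level. Unlike in MS-GARCH models, the order of magnitude of a regime's duration is tied to the tails of the returns within that regime.

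The results are asymptotic, and we give no error bound at a given window length. They do not cover inputs of fixed lag, such as the last return, or networks without a hidden layer. The networks of Theorem 3 use many windows, and we do not know the smallest number needed.

## A Proofs

Positive constants $c,C$ may change from line to line. Let $\mathcal F_t$ be generated by $\xi_0$ and the $\eta_l$ with $l<t$. Put $\bar A_t=\alpha\eta_t^2+\sup\beta$ and $\bar\phi=\mathbb E\bar A_t<1$. Fix $p\in(1,2)$ with $\varrho:=\|\bar A_t\|_p<1$. Then $\bar\phi<\varrho$, and $p<\kappa_i$ for every $i$. Minkowski's inequality applied to (1) gives

$$\mathbb E[\sigma_{t+j}^{2p}\mid\mathcal F_t]\le C(1+\varrho^{pj}\sigma_t^{2p}). \tag{6}$$

In (4), the conditional mean of $S_{j+1}$ is at most $\bar\phi S_j$. Therefore

$$\mathbb E[Z_\infty-Z_j\mid S_j,Z_j]\le m_0S_j,\qquad m_0=1/(1-\bar\phi). \tag{7}$$

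### A.1 The burst law

We fix a regime and drop its index.

**Lemma 1.** *Let $(S_j,Z_j)$ follow (4) with $Z_0=0$. Let $(\tilde S_j,\tilde Z_j)$ follow (4) with the same innovations, with an error $\delta_j$ added to $b(\tilde Z_{j+1})$. Suppose that $|\delta_j|$, $|\tilde Z_0|$ and $|\ln(\tilde S_0/S_0)|$ are at most $\delta$. For each $M$ there is $C$ such that, if $\delta'=\delta e^{C\sqrt n}\le1$, then for all $j\le n$,*

$$|\tilde Z_j\wedge M-Z_j\wedge M|\le\delta',\qquad\text{and}\qquad|\ln(\tilde S_j/S_j)|\le\delta'\ \text{ if }Z_j\le M .$$

*Proof.* Put $a_j=|\ln(\tilde S_j/S_j)|$ and $d_j=|\tilde Z_j-Z_j|$. As long as $a_j\le1$,

$$d_{j+1}\le d_j+2a_j(Z_{j+1}-Z_j),\qquad a_{j+1}\le a_j+C(d_{j+1}+\delta).$$

In one step, $a_j+\sqrt n(d_j+\delta)$ is therefore multiplied by at most

$$(1+C/\sqrt n)\big(1+2\sqrt n(Z_{j+1}-Z_j)\big).$$

While $j\le n$ and $Z_j\le M$, the product of these factors is at most $e^{(C+2M)\sqrt n}$. If $Z_j\le M<Z_{j+1}$, then $\tilde Z_{j+1}\ge M-d_j-Ma_j$, and both sequences are nondecreasing afterwards. □

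**Proof of Proposition 1.** Write $F_\zeta(z)=\zeta^{-\kappa}\mathbb P_\zeta(Z_\infty>z)$.

*(a) Restarting a burst.* Let $\hat S_j=\zeta A_0\cdots A_{j-1}$, and let $\tau$ be the first $j\ge0$ with $\hat S_j>a$. Let $Z'$ be the burst started from $(\hat S_\tau,0)$ with innovations $\eta_{\tau+j}$. Set $Z'_\infty=0$ if $\tau=\infty$. We claim that, for fixed $M$ and $L$ and uniformly in $\zeta\le a$,

$$\mathbb P_\zeta\big(|Z_\infty\wedge M-Z'_\infty\wedge M|>\sqrt a\big)=o(a^L)\quad\text{as }a\to0. \tag{8}$$

Take $n=\lceil(\ln1/a)^{3/2}\rceil$. By Markov's inequality and (7), the following hold outside an event of probability $o(a^L)$:

- $\eta_j^2\le a^{-1/10}$ for $j\le n$;
- either $\tau\le n$ or $\tau=\infty$;
- $Z_\infty-Z_n\le a$ and $Z'_\infty-Z'_n\le a$.

For $j\le\tau\wedge n$, induction then gives $Z_j\le2na^{9/10}$ and $|\ln(S_j/\hat S_j)|\le Cn^2a^{9/10}$. This settles the case $\tau=\infty$. If $\tau\le n$, apply Lemma 1 from time $\tau$ with $\delta=a^{4/5}$. Since $e^{C\sqrt n}=a^{-o(1)}$, (8) follows.

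We now use the classical exponential change of measure. Under $\mathbb P^*$, the law of each $\eta_j$ is tilted by $A_j^\kappa$. The steps of $\ln\hat S_j$ then have a density and a finite positive mean, and

$$\zeta^{-\kappa}\mathbb P_\zeta(Z'_\infty>z)=\mathbb E^*_\zeta F_{\hat S_\tau}(z)=:F^a_\zeta(z).$$

Apply (8) with $L+2\kappa$ in place of $L$. For $z$ in a compact subset of $(0,\infty)$, small $a$ and $\zeta\ge a^2$, we obtain

$$F_\zeta^a(z+\sqrt a)-a^L\le F_\zeta(z)\le F^a_\zeta(z-\sqrt a)+a^L .$$

This is trivial for $\zeta>a$. Iterating over the levels $a^{2^k}$, with the strong Markov property under $\mathbb P^*$, gives for all $\zeta>0$

$$F_\zeta^a(z+2\sqrt a)-2a^L\le F_\zeta(z)\le F^a_\zeta(z-2\sqrt a)+2a^L. \tag{9}$$

The overshoot of a random walk with absolutely continuous steps of finite positive mean converges in total variation as the level tends to infinity (Asmussen, 2003, Chapters VII–VIII). Since $F_{\hat S_\tau}\le a^{-\kappa}$, each $F^a_\zeta(z)$ has a finite limit as $\zeta\to0$. Thus $\limsup_{\zeta\to0} F_\zeta(z)$ is finite, and

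$$\limsup_{\zeta\to0}F_\zeta(z)\le\liminf_{\zeta\to0}F_\zeta(z-4\sqrt a)+4a^L. \tag{10}$$

*(b) Existence and continuity.* Put $d_j=S_j+|z-Z_j|$. Then $d_{j+1}\ge\min(\alpha,\inf\beta)\,d_j$ and $d_j\to|z-Z_\infty|$.

Given any state at time $j$, with probability at least $c$ we have $d_l\ge d_j/3$ for all $l\ge j$. Indeed, if $|z-Z_j|\ge4m_0S_j$, it suffices that $Z_\infty-Z_j\le2m_0S_j$, which has probability at least $1/2$ by (7). Otherwise it suffices that $\eta_j^2>8m_0$.

When $Z_j$ first exceeds $z/2$, we have $d_j\ge cz$. From then on, apply the previous observation each time $d_j$ has fallen by a further factor of 3. For $\delta<z/2$, this gives

$$\mathbb P_\zeta(|Z_\infty-z|\le\delta)\le C(\delta/z)^c\,\mathbb P_\zeta(Z_\infty>z/2).$$

Together with (10), this proves that $F$ exists and is continuous.

*(c) Positivity.* From $\zeta\in(a,1]$, a run of $C\ln(1/a)$ innovations with $\alpha\eta_j^2\ge2$ forces $Z_\infty>z+1$. Hence $F_\zeta(z+1)\ge a^{C}$ for such $\zeta$ and small $a$. Under the limiting overshoot law, $\hat S_\tau\le1$ with probability at least $1/2$ for small $a$. Taking $L>C$ in (9) gives $F(z)>0$.

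*(d) Decay.* By (4), $S_j\le\zeta+\alpha Z_j$. For $\zeta\le1$, we thus have $S_j\le2$ before $Z$ exceeds 1. By the last part of Assumption 1, the step that crosses 1 has bounded conditional mean. With (7), this yields $\mathbb E_\zeta[Z_\infty;Z_\infty>1]\le C\,\mathbb P_\zeta(Z_\infty>1)$. So $F(z)\le CF(1)/z$ for $z\ge1$. □

### A.2 Two approximation lemmas

From now on, set

$$\gamma=\frac{p-1}2,\quad\varepsilon=\frac{\gamma}{20\max_i\kappa_i},\quad N=\lceil h^{1+\gamma}\rceil,\quad U=h^{1-6\varepsilon},\quad n=\lceil(\ln h)^{3/2}\rceil .$$

An event is *overwhelming* if its complement has probability $o(h^{-L})$ for every $L$.

**Lemma 2.** *Uniformly in the initial state, the following event is overwhelming. Whenever $0\le t_0<t_1\le2N$, $\sigma_t^2\le2U$ on $[t_0,t_1)$ and $\sum_{t_0-h\le t<t_0}y_t^2\le h^{1+\varepsilon}$, we have*

$$\Big|\sum_{a\le t<b}(y_t^2-\bar\omega_t)\Big|\le h^{1-2\varepsilon}\qquad\text{for }t_0\le a<b\le t_1,\ b-a\le h. \tag{11}$$

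*Proof.* Put $c_t=1/(1-\phi_t)$ and $\nu_t=y_t^2-\sigma_t^2$. Equation (1) is equivalent to

$$y_t^2-\bar\omega_{t+1}=(1+\alpha c_t)\nu_t-(c_{t+1}\sigma_{t+1}^2-c_t\sigma_t^2)+(c_{t+1}-c_t)(\sigma_t^2+\alpha\nu_t). \tag{12}$$

The event that $\eta_t^2\le h^\varepsilon$ for all $t\le2N$ is overwhelming, and we work on it. Let $\chi_t=\eta_t^2\wedge h^\varepsilon-\mathbb E(\eta_t^2\wedge h^\varepsilon)$ and

$$M_{ab}=\sum_{a\le t<b}(1+\alpha c_t)\sigma_t^21_{\{\sigma_t^2\le2U\}}\chi_t .$$

For a martingale with increments bounded by $k$, Freedman (1975) gives $\mathbb P(|M|\ge x,\langle M\rangle\le y)\le2\exp(-x^2/(2y+2kx))$. Here $k=CUh^\varepsilon$. It is therefore overwhelming that $|M_{ab}|\le h^{1-2\varepsilon}/2$ for all $a<b\le2N$ with $\langle M\rangle_{ab}\le CUh^{1+\varepsilon}$.

We prove (11) by induction on $b$. The induction hypothesis and the bound $y_{b-1}^2\le2Uh^\varepsilon$ give $\sum_{a-h\le t<b}y_t^2\le2h^{1+\varepsilon}$. By (1) and Assumption 2, it follows that

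$$\sum_{a\le t<b}\sigma_t^2\le Ch^{1+\varepsilon},\qquad\sum_{a\le t<b}|c_{t+1}-c_t|\le Ch^\varepsilon .$$

The first bound gives $\langle M\rangle_{ab}\le CUh^{1+\varepsilon}$. Now sum (12) over $[a,b)$. The first term contributes $M_{ab}+o(1)$, and the other two contribute $O(Uh^{2\varepsilon})=O(h^{1-4\varepsilon})$. Replacing $\bar\omega_{t+1}$ by $\bar\omega_t$ costs $O(1)$. □

**Lemma 3.** *Each $B_{ij}$ is open in $[0,\infty)$. For each compact $\mathcal K\subset B_{ij}$ there are $L\ge4$ and $\delta>0$ with the following property. Let $\tilde u:[-1,L]\to[0,\sup g+1]$ equal $v_i$ on $[-1,0)$. Suppose that it satisfies (3) for some $z\in\mathcal K$ with error at most $\delta$, outside a subset of $[0,2]$ of measure at most $\delta$. Then $|\tilde u-v_j|\le\rho$ on $[L-1,L]$.*

*Proof.* Gronwall's inequality for $\int_0^s|\tilde u-u^z|$ gives $|\tilde u-u^z|\le C_L\delta$ on $(2,L]$. It also shows that $u^z$ is continuous in $z$, uniformly on $[0,L]$. By (2), a response within $\rho/2$ of $v_j$ on $[L-1,L]$ stays there and converges to $v_j$. This proves openness, and compactness gives one $L$ for all $z\in\mathcal K$. □

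Since $0\in B_{ii}$, it follows that $\mu_i(B_{ii}^c)<\infty$. In particular, the rates $q_{ij}$ and $\Delta$ are finite.

### A.3 The limit theorem

Call $\xi_t$ *settled at $v_i$* if $\sigma_t^2\le\ln h$ and

$$\Big|\sum_{l=1}^m(y_{t-l}^2-v_i)\Big|\le h^{1-\varepsilon}\quad\text{for all }m\le h .$$

Let $R$ be the first date $t\ge N$ with $\sigma_t^2\le\ln h$, capped at $N+n$.

**Lemma 4.** *Put $\pi_h=Nh^{-\kappa_i}$. Uniformly over initial states settled at $v_i$:*

*(a) $\mathbb P(\xi_R\text{ is settled at }v_j)\ge(\mu_i(B_{ij})-o(1))\pi_h$ for $j\ne i$;*

*(b) $\mathbb P(\xi_R\text{ is not settled at }v_i)\le(\mu_i(B_{ii}^c)+o(1))\pi_h$;*

*(c) $\max_{t\le N+n}\|\boldsymbol x_t-v_i\boldsymbol 1\|\to0$ in probability.*

*Proof.* Write $\kappa=\kappa_i$, and call an event negligible if its probability is $o(\pi_h)$. Pathwise arguments take place on the intersection of the event of Lemma 2 with the events

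$$\max_{t\le2N}\eta_t^2\le h^\varepsilon,\qquad\max_{t\le2N}\bar A_t\cdots\bar A_{t+n-1}\le\varrho^n,\qquad\sigma_R^2\le\ln h .$$

These are overwhelming by Markov's inequality. For the last one, use that $\mathbb E[\sigma_{t+1}^2\mid\mathcal F_t]\le\varrho\sigma_t^2$ when $\sigma_t^2>\ln h$.

Define a standard GARCH variance by $\hat\sigma_0=\sigma_0$ and $\hat\sigma_{t+1}^2=w^{(i)}+A_t\hat\sigma_t^2$. Let $T$ be the first date with $\hat\sigma_t^2>U$, and put $N'=N-2nh$. For $q<\kappa$, the moment $\mathbb E\hat\sigma_t^{2q}$ is $O((\ln h)^q)$ for all $t$, and $O(1)$ for $t\ge n$. Taking $q=\kappa-\varepsilon$ gives, for large $h$,

$$\mathbb P(\hat\sigma_t^2>U)\le h^{-\kappa+0.35\gamma}. \tag{13}$$

Thus $\mathbb P(T\le2N)\to0$, and $\{N'<T\le N+n\}$ is negligible. So is any subevent of $\{T\le N'\}$ whose conditional probability given $\mathcal F_T$ is $O(h^{-0.4\gamma})$.

*Step 1: before the burst.* For $t\le T\wedge2N$, we claim that

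$$\max_{m\le h}\Big|\sum_{l=1}^m(y_{t-l}^2-v_i)\Big|=O(h^{1-\varepsilon}),\qquad\sigma_t^2/\hat\sigma_t^2=1+O(nh^{-\varepsilon}). \tag{14}$$

Suppose that this holds before date $t$. Then $\sigma_l^2\le2U$ for $l<t$, so (11) holds on $[0,t)$. Set $\bar\omega_l=v_i$ for $l<0$. Since $\xi_0$ is settled,

$$\big|\bar\omega_l-\mathcal G[\bar\omega_{l+\lfloor h\,\cdot\rfloor}]\big|\le C_0h^{-\varepsilon}\quad\text{for }0\le l\le t,$$

where $C_0$ does not depend on the constants in (14). By (2), $|\bar\omega_l-v_i|\le C_0h^{-\varepsilon}/(1-\lambda)$, which gives the first claim.

The intercepts and multipliers of the two variance recursions therefore agree up to factors $1+O(h^{-\varepsilon})$. Expand both recursions backwards over $t\wedge n$ steps. If $t>n$, the remainders are at most $2U\varrho^n$, while both variances are bounded below. This gives the second claim, and (c) follows.

*Step 2: the frequency of bursts.* Let $D(x)=\mathbb E(w^{(i)}+A_0x)^\kappa-x^\kappa$, so that $0\le D(x)\le C(1+x^{\kappa-1})$. Optional stopping gives

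$$\mathbb E\hat\sigma_{T\wedge N'}^{2\kappa}=\sigma_0^{2\kappa}+\sum_{t<N'}\mathbb E[D(\hat\sigma_t^2);T>t].$$

The first $n$ terms contribute $o(N)$. For $t\ge n$, the law of $\hat\sigma_t^2$ tends to that of $\Sigma$, uniformly, and the $D(\hat\sigma_t^2)$ are uniformly integrable. The right side is thus $(G_i+o(1))N$. Also,

$$\mathbb E[\hat\sigma_{N'}^{2\kappa};T>N']\le U\,\mathbb E\hat\sigma_{N'}^{2(\kappa-1)}=o(N).$$

Hence $\mathbb E[\hat\sigma_T^{2\kappa};T\le N']\sim G_iN$.

Run (4) from $\zeta=\hat\sigma_T^2/h$ with innovations $\eta_{T+j}$. On $\{T\le N'\}$, we have $\zeta\le Ch^{-6\varepsilon}(1+\max_{t\le N}\eta_t^2)$. By Cauchy–Schwarz, values $\zeta>Ch^{-5\varepsilon}$ contribute negligibly to $\mathbb E[\zeta^\kappa;T\le N']$. Proposition 1 then gives

$$\mathbb P(T\le N',\,Z_\infty>z)\sim\pi_h\,\mu_i(z,\infty),\qquad z>0. \tag{15}$$

*Step 3: during the burst.* Fix a compact $\mathcal K\subset B_{ij}$, where $j=i$ is allowed. Suppose that $T\le N'$ and $Z_\infty\in\mathcal K$. Let $l^*$ be the first $l$ with $S_l<h^{-1/2}$, so that $l^*\le n$, and put $T'=T+l^*$. By (7), the event $Z_\infty-Z_{l^*}>h^{-1/4}$ has conditional probability $O(h^{-1/4})$, so we may discard it.

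Set $\tilde S_l=\sigma_{T+l}^2/h$ and $\tilde Z_l=h^{-1}\sum_{m<l}y_{T+m}^2$. These follow (4) with errors

$$\delta_l=\beta(\boldsymbol x_{T+l+1})-b(\tilde Z_{l+1})+w_{T+l+1}/(h\tilde S_l).$$

For $l<l^*$, (14) gives $\delta_l=O(h^{-\varepsilon})$ as long as $|\ln(\tilde S_m/S_m)|\le1$ for $m\le l$. Lemma 1 therefore applies inductively with $\delta=Cnh^{-\varepsilon}$. Since $e^{C\sqrt n}=h^{o(1)}$, it yields

$$h^{-1}\sum_{T\le t<T'}y_t^2=Z_\infty+o(1),\qquad\sigma_{T'}^2\le2\sqrt h. \tag{16}$$

*Step 4: after the burst.* On $\{\sigma_{T'}^2\le2\sqrt h\}$, (6) bounds the probability given $\mathcal F_{T'}$ that $\sigma_t^2$ exceeds $U$ on $[T',2N]$ by

$$C(N+h^{p/2})U^{-p}=O(h^{-0.4\gamma}).$$

We discard this event too. Then (11) holds on $[T',2N)$.

Put $\tilde u(s)=\bar\omega_{T+\lfloor sh\rfloor}$ for $s\ge0$. By (11), (14) and (16), it satisfies (3) with $z=Z_\infty$ and error $o(1)$, except within $O(n/h)$ of $0,r_1,\dots,r_d$. By Lemma 3, $|\bar\omega_t-v_j|\le\rho$ on $[T+(L-1)h,\,T+Lh]$.

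From then on, (11) gives $\bar\omega_t=\mathcal G[\bar\omega_{t+\lfloor h\,\cdot\rfloor}]+O(h^{-2\varepsilon})$. By (2), after $nh$ further dates,

$$|\bar\omega_t-v_j|\le\lambda^n\rho+O(h^{-2\varepsilon})=O(h^{-2\varepsilon}).$$

Since $T+(L+n+1)h\le N$, (11) shows that $\xi_R$ is settled at $v_j$. If instead $T>N+n$, Step 1 and the same contraction show that $\xi_R$ is settled at $v_i$.

Finally, exhaust each open set $B_{ij}$ by finite unions $\mathcal K$ of compact intervals, including a neighbourhood of 0 when $j=i$. Since $\mu_i$ has no atoms, (15) gives (a) and (b). □

**Proof of Theorem 1.** Cut time into successive blocks by restarting the definition of $R$ at the end of each block. Each block has length $N(1+o(1))$. Put $\pi=Nh^{-\kappa}$, and consider the discrete chain that moves from $i$ to $j\ne i$ with probability $\pi q_{ij}$.

By Lemma 4(a,b) and the strong Markov property, this chain can be coupled with the regimes at which the blocks end. The probability of failure per block, including ending unsettled, is at most $(\Delta+o(1))\pi$. There are at most $\bar s/\pi+1$ blocks, so the coupling fails with probability at most $\bar s\Delta+o(1)$.

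By Lemma 4(c), up to the failure time, the expected fraction of blocks on which $\theta_t$ leaves a given neighbourhood of its regime value tends to zero. The rescaled discrete chain converges to $J$, and $\theta_t$ is bounded. The result follows. □

### A.4 The one factor structure

**Proof of Theorem 2.**

*Number of regimes.* We use the Schwarzian derivative $\mathsf S\varphi=\varphi'''/\varphi'-\frac32(\varphi''/\varphi')^2$, as in Singer (1978). We have $\mathsf Sf=-\frac12$ and $\mathsf S\psi=-\frac12(1-f^2)$, and affine maps have zero Schwarzian. By the rule $\mathsf S(\varphi_1\circ\varphi_2)=(\mathsf S\varphi_1\circ\varphi_2)(\varphi_2')^2+\mathsf S\varphi_2$, the map $\varphi(v)=g(v\boldsymbol 1)$ has negative Schwarzian unless it is constant.

A constant or decreasing $\varphi$ has one fixed point. Otherwise $\varphi'>0$, and

$$\big((\varphi')^{-1/2}\big)''=-\tfrac12(\varphi')^{-1/2}\,\mathsf S\varphi>0 .$$

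So $\{\varphi'\ge1\}$ is an interval, with $\varphi'>1$ in its interior. A regime is a fixed point with $\varphi'<1$, and there is at most one on each side of this interval. If there are two, exactly one more fixed point $v_0$ lies between them, and $\varphi'(v_0)>1$. Under the normalization of the theorem, $\varphi=\Gamma$.

*(i)* Let $V(s)=\sum_k\omega_kX_k(s)$ and $a_k=\omega_k/r_k$. We first show that every response converges, a property that goes back to Cooke and Yorke (1973) for one window. For almost every $s>1$, we have $V'(s)=\sum_ka_k(u(s)-u(s-r_k))$, and hence

$$\frac d{ds}\Big[\int_0^{V(s)}\Gamma-\frac12\sum_ka_k\int_{s-r_k}^su^2\Big]=\frac12\sum_ka_k\big(u(s)-u(s-r_k)\big)^2\ge cV'(s)^2 .$$

The bracket is bounded, so $V'$ is square integrable. The oscillation of $V$ on $[s-1,s]$ thus tends to zero, and so does $V-\Gamma(V)$. Therefore $u$ converges to $v_1$, $v_0$ or $v_2$.

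For $z'>z$, the difference $W=u^{z'}-u^z$ solves a linear Volterra equation with a positive kernel and a forcing that is positive on $[0,1)$ and zero afterwards. So $W>0$, and the limit is nondecreasing in $z$. It equals $v_1$ at $z=0$. For large $z$, we have $u^z\ge v_2$ on $[0,1)$, hence forever, and the limit is $v_2$.

If both $u^z$ and $u^{z'}$ converged to $v_0$, we would have $W(s)\ge\lambda'\min_{[s-1,s]}W$ for large $s$, with $\lambda'>1$. This prevents a positive continuous function from tending to zero. So at most one $z$ leads to $v_0$. Since $B_{11}$ and $B_{12}$ are open, (i) follows.

*A lower bound on $V_t=\sum_k\omega_kx_{tk}$.* Fix $v\in(v_0,v_2)$, so that $\Gamma(v)>v$. We claim that for large $h$, every initial state and every $t\ge h$,

$$\mathbb P\big(V_l\ge v\text{ for all }l\in[t-h,t),\ V_t<v\big)\le e^{-ch}. \tag{17}$$

On this event, $\sum_{t-h\le l<t}y_l^2\le Ch$, because the longest window has positive weight. The upward moves of $V_l$ on $[t-h,t]$ therefore total at most $C$. Since $\phi_l$ is a bounded monotone Lipschitz function of $V_l$, its total variation there is also at most $C$.

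Cut the window $[t-h_k,t)$ into blocks of a fixed length $m$, discarding the remainder. The oscillation of $\phi_l$ exceeds a given $\delta>0$ on at most $C/\delta$ blocks. On the block starting at $a$, define

$$\underline\sigma_a^2=0,\qquad\underline\sigma_{l+1}^2=(1-\phi_a-\delta)\Gamma(v)+(\alpha\eta_l^2+\beta_a-\delta)\underline\sigma_l^2,\qquad Y_a=M\wedge\sum_{a\le l<a+m}\underline\sigma_l^2\eta_l^2 .$$

Given $\mathcal F_a$, this recursion has long-run mean $\Gamma(v)(1-\phi_a-\delta)/(1-\phi_a+\delta)$. Fix $v'\in(v,\Gamma(v))$. Choosing $\delta$ small, then $m$ large, then $M$ large, we get $\mathbb E[Y_a\mid\mathcal F_a]\ge mv'$ for every value of $\phi_a$.

On the event in (17), the squared returns of each block sum to at least $Y_a$, apart from at most $C/\delta$ blocks. By Azuma's inequality, outside a set of probability $e^{-ch}$ this forces $x_{tk}\ge v$ for every $k$, which contradicts $V_t<v$. This proves (17).

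*An upper bound on $V_t$.* Suppose that $\mathbb E\sigma_0^{2p}\le C$. For each $\delta>0$, there is $L$ such that

$$\sup_{t\ge(L+1)h}\mathbb P(V_t>v_2+\delta)\to0. \tag{18}$$

Indeed, by (6) and Markov's inequality, the hypotheses of Lemma 2, shifted in time, hold on $[t-Lh,t)$ with probability tending to one. Then $V_l\le\max_{l-h\le m<l}\Gamma(V_m)+o(1)$ for $t-(L-1)h\le l\le t$. So $V_t$ is bounded, up to $o(1)$, by the $(L-1)$th iterate of $\Gamma$ at $\sup\Gamma$. These iterates decrease to $v_2$.

*(ii)* By (i) and Proposition 1, $\mu_1(B_{11}^c)=\mu_1(B_{12})=G_1F_1(z^*)>0$. Consider the first block that does not end settled at $v_1$. By Lemma 4, its end date divided by $h^{\kappa_1}$ converges to the stated exponential law, and it ends settled at $v_2$ with probability tending to one.

Before that date, argue as in Theorem 1. After it, Lemma 4(c) and (17) keep $V_t$ above any fixed $v<v_2$ for $e^{ch/2}$ dates, with probability tending to one. Together with (18), this gives convergence in $L^1$.

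*(iii)* The lower bound on $\tau$ has just been shown. For the upper bound, cut time into stretches of $2h$ dates. Call a stretch quiet if all its innovations satisfy $\eta_t^2\le\delta$, which has probability $P=\mathbb P(\eta_0^2\le\delta)^{2h}$.

With probability tending to one, there is a quiet stretch among the first $\lceil\sqrt h/P\rceil$. By (6), the expected number of these quiet stretches that start with $\sigma_t^2>h$ tends to zero. A quiet stretch that starts with $\sigma_t^2\le h$ has $\sigma_t^2\le C$ on its second half. It therefore ends with $V_t\le C\delta<v_0$ if $\delta$ is small.

*(iv)* The chain is Feller, and (6) gives tightness. A stationary law exists by the Krylov–Bogoliubov argument. By (6) and truncation, every stationary law has $\mathbb E\sigma_t^{2p}\le C$, so (18) applies.

Fix $v\in(v_0,v_2)$. From any state, a run of $O(\ln h)$ innovations with $\alpha\eta_t^2\ge2$ produces a return large enough to keep $V_t\ge v$ for the next $h$ dates. Such a run has probability at least $h^{-C}$, so one occurs before date $h^{C+1}$ with probability tending to one. By (17), $\mathbb P(V_t<v)\to0$ at $t=\lceil h^{C+1}\rceil+h$, uniformly in the initial state. Stationarity completes the proof. □

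### A.5 The multiple factor structure

**Proof of Theorem 3.** Take $\beta=\phi-\alpha$ constant, so that the burst measures are given by (5) whatever $g$ is. Here $q_{ij}$ denotes the target rates. Choose $\delta_0>0$ such that the intervals $I_l=[v_l-\delta_0,v_l+\delta_0]$ are disjoint subsets of $(0,\infty)$.

An *edge* is a pair $\mathsf e=(i,j)$ with $i\ne j$ and $q_{ij}>0$. We view it as the map with $\mathsf e(i)=j$ and $\mathsf e(l)=l$ for $l\ne i$. Put

$$a_*=c_*^{-1}\delta_0^\kappa\sum_{i\ne j}q_{ij}v_i^{-\kappa}.$$

By (5), $(\delta_0,\infty)$ can be partitioned into intervals, one for each edge $(i,j)$, of $\mu_i$-measure $q_{ij}/a_*$. Shrink them to disjoint compact intervals $\mathcal K_{\mathsf e}$, leaving uncovered a set of measure at most $\delta_1$ under every $\mu_l$. It suffices to construct a network with regimes $v_l$ such that

$$[0,\delta_0]\subset B_{ll},\qquad\mathcal K_{\mathsf e}\subset B_{l,\mathsf e(l)}\qquad\text{for all }l\text{ and }\mathsf e. \tag{19}$$

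Its rates are then within $\delta_1$ of $q_{ij}/a_*$, and $\Delta\le\delta_1$. Theorem 1 gives the result for small $\delta_1$.

We first obtain (19) with $g=\psi(\sum_kE_k(x_k))$, where the $E_k$ are smooth and constant near infinity.

*Step 1: one window that executes each edge.* Let $\underline v$ and $\bar v$ be the smallest and largest levels. Choose large numbers $\Lambda_{\mathsf e}$ such that all the intervals $I_l$ and $e^{\Lambda_{\mathsf e}}I_l$ are disjoint. Let $M-\bar v$ lie above these intervals and above all the $\mathcal K_{\mathsf e}$. Assign to the edges the numbers $m_{\mathsf e}=2M,4M,\dots$, in the order of the $\mathcal K_{\mathsf e}$.

Take one window, with $r_1=1$, and a smooth positive function $g$, constant near infinity, such that

- $\underline v\le g\le\bar v$ on $[0,M]$;
- $g=v_l$ on $I_l$, and $g=v_{\mathsf e(l)}$ on $e^{\Lambda_{\mathsf e}}I_l$;
- $g(x)=\Lambda_{\mathsf e}(x-m_{\mathsf e})$ on $[m_{\mathsf e}+\underline v,\,m_{\mathsf e}+M]$.

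Thus $E_1=\psi^{-1}\circ g$. Each $v_l$ is a regime, and $[0,\delta_0]\subset B_{ll}$ because the response is then constant.

Consider the response from $v_l$ to $z=m_{\mathsf e}$, and write $\Lambda=\Lambda_{\mathsf e}$. On $[0,1)$ we have $X'=g(X)-v_l$, whence

$$X(s)=m_{\mathsf e}+v_l\big(\Lambda^{-1}+(1-\Lambda^{-1})e^{\Lambda s}\big).$$

The burst leaves the window at time 1. For $s\in[0,1]$,

$$X(1+s)=v_l(1-\Lambda^{-1})(e^\Lambda-e^{\Lambda s})+v_l(1-s)+\int_1^{1+s}u .$$

This stays below $M$, since the last integral is at most $\bar vs$ as long as it does. For large $\Lambda$, it lies in $e^\Lambda I_l$ for all $s\le1-\Lambda^{-1/2}$. Hence $u=v_{\mathsf e(l)}$ on $[1,2-\Lambda^{-1/2}]$, and $u\le\bar v$ on the rest of $[1,2]$. If $\bar v\Lambda^{-1/2}<\delta_0$, then $X(s)\in I_{\mathsf e(l)}$ and $u(s)=v_{\mathsf e(l)}$ for all $s\ge2$.

By Lemma 3, $O_{\mathsf e}=\bigcap_lB_{l,\mathsf e(l)}$ is therefore an open neighbourhood of $m_{\mathsf e}$.

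*Step 2: a short window that modifies the burst size.* Let $a\ge0$ be a smooth function with compact support, with $a=0$ on $[0,\delta_0]$ and $\sup a<\delta_0$. Let $\Theta_a$ be the time-one map of $\dot z=a(z)$. Given $g=\psi(\sum_kE_k(x_k))$, add an input $x_0$ with a small relative window $r$, and put

$$g_r=\psi\Big(\sum_kE_k(x_k)+r^{-1}a(rx_0)\Big).$$

The new term vanishes near each $v_l$, so these remain regimes. We claim that if $\mathcal K$ is compact and $\Theta_a(\mathcal K)\subset B_{lj}$ for $g$, then $\mathcal K\subset B_{lj}$ for $g_r$ when $r$ is small.

Let $u$ be the response of $g_r$ to $z\in\mathcal K$, and put $Y=rX_0$. Then $u=a(Y)/r+O(1)$. On $[0,r)$, we have $Y'=u-v_l$ and $Y(0)=z+rv_l$. Gronwall's inequality in the time variable $s/r$ gives

$$z+\int_0^ru=Y(r-)=\Theta_a(z)+O(r).$$

For $s\ge r$, we have $Y(s)=\int_{s-r}^su\le\sup a+O(r)<\delta_0$. The new term is thus zero at all times $s\ge r$.

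Replace $u$ by $v_l$ on $[0,r)$. The resulting function satisfies (3) for $g$ and burst size $\Theta_a(z)$, with error $O(r)$, outside $[0,r]\cup\bigcup_k[r_k,r_k+r]$. Lemma 3 and (2) prove the claim.

*Step 3: composing short windows.* The $m_{\mathsf e}$ lie above the $\mathcal K_{\mathsf e}$ and are in the same order. So there is a smooth increasing diffeomorphism $\Theta\ge\mathrm{id}$ of $[0,\infty)$, equal to the identity on $[0,\delta_0]$ and near infinity, with $\Theta(\mathcal K_{\mathsf e})\subset O_{\mathsf e}$ for each edge.

The path $\Theta^t=(1-t)\,\mathrm{id}+t\Theta$ is the flow of the nonnegative vector fields $a^t=(\Theta-\mathrm{id})\circ(\Theta^t)^{-1}$. The successive time-one maps of $a^{k/m}/m$, for $k=1,\dots,m$, form a consistent one-step scheme for this flow. Their composition converges uniformly to $\Theta$ as $m\to\infty$.

For large $m$, this composition maps each $\mathcal K_{\mathsf e}$ into $O_{\mathsf e}$, and each $a^{k/m}/m$ meets the conditions of Step 2. Apply Step 2 for $k=m,\dots,1$, each time with a shorter window. The resulting $g$ satisfies (19).

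*Step 4: passing to a logistic network.* Finite sums $\gamma_0+\sum_m\gamma_mf(a_mx+b_m)$ are dense in $C^1$ on compact intervals (Hornik et al., 1990). We may take $a_m>0$, since $f(-z)=1-f(z)$. A dense subspace remains dense under finitely many continuous linear constraints. We can therefore approximate each $E_k$ in $C^1$ by such a sum that agrees with it at $v_1,\dots,v_K$. We do so on an interval containing every input in (3) that can arise from the burst sizes in (19) and from functions $0\le u\le\sup g+1$.

Give the $m$th logistic unit approximating $E_k$ its own input, with window $\lfloor r_kh\rfloor-m+1$. This is a multiple factor network with one hidden layer, and its windows are distinct for large $h$. Inputs with the same $r_k$ coincide in $\mathcal G$ and in (3).

For a close enough approximation, the $v_l$ remain regimes, and (2) holds with the same $\rho$ and a slightly larger $\lambda<1$. The new responses stay below $\sup g+1$ and satisfy the old equation (3) with arbitrarily small error. Lemma 3 and (2) then give (19) for the network. □
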